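# Exactly Unbiased Sparsity Pattern Recovery under the Gaussian Ensemble: A Signal Threshold and a Measurement Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity pattern recovery asks for the positions of the $k$ nonzero entries of a vector in $\mathbb R^p$, given $m$ noisy linear measurements. Hormati, Karbasi, Mohajer and Vetterli treated it as a problem of unbiased estimation. For Gaussian matrices and coefficients of constant size, their necessary condition is of order $\max\{k,\log p\}$ and their sufficient condition is of order $k\log(p/k)$. The latter also requires the minimum coefficient $\theta_{\min}$ to exceed a multiple of the noise level $\sigma$. The maximum likelihood estimator is now known to need neither requirement.

We show that both return when the estimator must be exactly unbiased, with the expectation taken over the matrix and the noise. Let $\beta=\theta_{\min}^2/4\sigma^2$. If $\beta<1$ and $p\ge k+4$, every unbiased estimator has infinite variance at some signal, for every $m$. For fixed $\beta>1$, we construct an unbiased estimator whose variance is exponentially small in $m$ from $O(k\log(ep/k))$ measurements. This order is optimal when $k\to\infty$ and $k\le p^\alpha$ with $\alpha<1/2$. If moreover $k=p^{o(1)}$, the necessary and sufficient constants differ by a factor of at most 5, and their ratio tends to 1 as $\beta\to\infty$.

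## I. Introduction

In compressed sensing, a vector $\theta\in\mathbb R^p$ with $k\ll p$ nonzero entries is observed through $m$ linear measurements corrupted by noise. Often the object of interest is the support of $\theta$. The number of measurements needed to find it with high probability is well understood for matrices with independent Gaussian entries [4]–[7].

Hormati, Karbasi, Mohajer and Vetterli [1] asked a different question. They wrote the support as an increasing vector of positions and studied the variance of its unbiased estimators. Their necessary conditions come from the Hammersley–Chapman–Robbins (HCR) bound [2], [3]. Their sufficient conditions come from the maximum likelihood estimator (MLE), which is unbiased only in the limit.

The analysis of the MLE in [1] assumes that a *distinguishability factor* $d_{\min}^2/4m\sigma^2$ exceeds one. Here $d_{\min}$ is the distance from the noiseless measurement to the nearest wrong subspace. For orthogonal columns of squared norm $m$, the worst-case value of this factor is
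$$\beta=\frac{\theta_{\min}^2}{4\sigma^2}.$$
For the MLE, the condition $\beta>1$ is an artifact of the proof, and the count $k\log(p/k)$ can be reduced as well [6].

In this paper we study exactly unbiased estimators. For a fixed matrix, none has finite variance (Example 1). We therefore take expectations over both the Gaussian matrix and the noise, as is usual in regression with random design. There are two results.

1. **The threshold for unbiased recovery is $\beta=1$.** Below it, and for $p\ge k+4$, no unbiased estimator has finite variance on the whole signal class (Theorem 1). Above it, an explicit unbiased estimator has worst-case variance at most $e^{-cm}$ once $m\ge Ck\log(ep/k)$, where $c$ and $C$ depend on $\beta$ (Theorem 4).

2. **The order $k\log(p/k)$ is necessary.** Fix $\beta>1$, and let $k\to\infty$ with $k\le p^\alpha$, $\alpha<1/2$. Below an explicit multiple of $k\log(p/k^2)$ measurements, every unbiased estimator has worst-case variance at least $\exp(p^c)$ (Theorem 2).

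In the range of the second result, the gap in [1] thus closes at its upper end. Exact unbiasedness costs an unbounded factor in measurements relative to the MLE.

Section II reviews related work and Section III fixes the model. Section IV proves the lower bounds, and Section V constructs the estimator. The lemmas are proved in the Appendix.

## II. Previous Work

For the standard Gaussian ensemble, [1] gives the necessary condition
$$m\ge\max\left\{k,\ \frac{\sigma^2\log(p-k)}{\theta_{\min}^2}\right\}.$$
It also shows that $\Theta(k\log\frac{p-k}{k})$ measurements suffice for the MLE when $\theta_{\min}^2>8\sigma^2$.

Without a bias constraint, the bounds of Wainwright [4] were sharpened by Wang, Wainwright and Ramchandran [5] and by Rahnama Rad [6]. For constant $\theta_{\min}/\sigma$ and growing $k=o(p)$, they give the order
$$\max\left\{k,\ \frac{k\log(p/k)}{\log k}\right\}.$$
Scarlett and Cevher [7] obtained exact constants in several regimes. Since the MLE attains this order, a converse that applies to all estimators cannot yield Theorem 2.

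Barankin [8] characterized the least variance of an unbiased estimator at a given point, and Le Cam [9] treated the minimax variance. Jung et al. [10], [11] developed minimum variance estimation for sparse vectors with a fixed matrix. Unbiased estimation is known to fail in singular problems [12] and under range constraints [13]. Derumigny and Schmidt-Hieber [14] give general bias–variance inequalities, with applications to sparse models. We know of no earlier construction of an exactly unbiased support estimator for the Gaussian ensemble.

Our proofs borrow two ideas. The first is to remove bias by randomly truncating a telescoping series, as in McLeish [15] and Rhee and Glynn [16]. In our setting the norm of a column serves as the truncation level, so no additional samples are drawn. A different use of the design distribution for debiasing appears in [17]. The second is the section-by-section greedy encoder of Venkataramanan, Sarkar and Tatikonda [18], which we adapt in Lemma 2.

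## III. Problem Statement

We observe $(y,\Phi)$, where
$$y=\Phi\theta+\epsilon .$$
The entries of $\Phi\in\mathbb R^{m\times p}$ are independent $\mathcal N(0,1)$ variables, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$. The values of $k<p$, $\sigma$ and $\theta_{\min}>0$ are known. After rescaling, we take $\sigma=1$ and write $a=\theta_{\min}$, so that $\beta=a^2/4$.

As in [1], the signal class is
$$\mathcal C=\{\theta\in\mathbb R^p:\ \theta\text{ has exactly $k$ nonzero entries, each of modulus at least }a\}.$$
The vector $\mathbf s(\theta)$ lists the nonzero positions in increasing order. An estimator $\hat{\mathbf s}(y,\Phi)\in\mathbb R^k$ is *unbiased* if
$$\mathbb E_\theta\,\hat{\mathbf s}=\mathbf s(\theta)\qquad\text{for all }\theta\in\mathcal C,$$
where the expectation is over $\Phi$ and $\epsilon$. Auxiliary randomness is allowed, since averaging over it preserves the mean and cannot increase the variance.

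Our object of study is
$$V(m)=\inf_{\hat{\mathbf s}\text{ unbiased}}\ \sup_{\theta\in\mathcal C}\ \operatorname{tr}\operatorname{cov}_\theta(\hat{\mathbf s}),$$
with $\inf\emptyset=\infty$. Rows can be discarded, so $V$ is nonincreasing in $m$. Unbiased recovery is *reliable* if $V(m)\to0$ as $p\to\infty$.

We write $\Phi_j$ for a column, $\Phi_J$ for a column submatrix, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The likelihood is
$$L_\theta=(2\pi)^{-m/2}\exp\left(-\tfrac12(y-\Phi\theta)^T(y-\Phi\theta)\right),$$
and the same formula defines $L_\theta$ for complex $\theta$. Unlabelled integrals use Lebesgue measure in $y$ and the Gaussian law of $\Phi$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $m$, $k$, $p$ or $\theta$.

## IV. A Hammersley–Chapman–Robbins Bound with Complex Test Points

The HCR bound is a case of the Cauchy–Schwarz inequality
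$$\left(\int_G |fL_\theta|\right)^2\le\int f^2q\cdot\int_G\frac{|L_\theta|^2}{q},\tag{1}$$
in which $q$ is a single likelihood, $\theta$ is real and $G$ is the whole sample space. We will let $q$ be a mixture, $\theta$ be complex, and $G$ omit a very rare event.

Put $\theta^0=a(e_1+\dots+e_{k-1})$ and consider the two lines
$$\theta^j(z)=\theta^0+ze_j,\qquad j\in\{k,k+1\}.$$
Let $f$ be the last coordinate of an unbiased estimator. For real $x\ge a$, its mean at $\theta^j(x)$ is $j$. Define
$$g_j(z)=\int_G(f-j)L_{\theta^j(z)} .$$
This function is holomorphic on any open set where $\int_G|(f-j)L_{\theta^j(z)}|$ is locally bounded. Indeed, the mean value inequality gives a local integrable majorant, and Morera's theorem applies. The two lines meet at $z=0$, so whenever the integrals converge there,
$$g_k(0)-g_{k+1}(0)=\Pr\nolimits_{\theta^0}(G).\tag{2}$$

**Example 1.** Suppose that $\Phi$ is fixed, and that $f$ is unbiased over the noise alone, with finite variance at some $\theta'$. Take $q=L_{\theta'}$ and $G=\mathbb R^m$. The last integral in (1) equals $\exp\|\Phi(\theta-\theta')\|^2$, so each $g_j$ is entire. It vanishes on $[a,\infty)$, and hence everywhere, which contradicts (2). Thus no such estimator exists.

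If we also average over $\Phi$, the same integral is infinite for all real $\theta$ with $\|\theta-\theta'\|^2\ge1/2$. This leaves room for unbiased estimators. It also makes the ordinary HCR bound trivial for well-separated signals.

### A. Performance Lower Bound

A mixture $q$ can control the estimator at points that are far from every individual signal.

**Lemma 1.** *Let $J\supseteq\{k,k+1\}$, $K\ge1$ and $0<\nu<1$. Let $q>0$ be a probability density with $\int f^2q<\infty$. Suppose that on $G$,*
$$q\ge K^{-1}L_{\theta^j(x)}\exp\left(-\tfrac\nu2\|\Phi_J\|_F^2\right)\quad\text{for all }x\in[-2a,2a],\ j\in\{k,k+1\}.\tag{3}$$
*Then $g_j$ is holomorphic in the rectangle $D=\{|\operatorname{Re}z|<2a,\ |\operatorname{Im}z|<\tfrac12\sqrt{1-\nu}\}$, where it satisfies*
$$|g_j(z)|^2\le K\left(\frac2{1-\nu}\right)^{m|J|/2}\int(f-j)^2q .$$

*Proof:* See Appendix A.

To verify (3), we write $\theta^j(x)$ as the mean of a random vector $\xi$. If only the coordinates in $J$ are random and $\operatorname{cov}\xi\preceq\Gamma I$, then
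$$\mathbb E_\xi\|y-\Phi\xi\|^2\le\|y-\Phi\theta^j(x)\|^2+\Gamma\|\Phi_J\|_F^2 .\tag{4}$$
The *random rounding* of $x$ is the variable with mean $x$ supported on the two neighbouring points of $a\mathbb Z$. Its variance is at most $a^2/4=\beta$.

**Theorem 1.** *Let $\beta<1$ and $p\ge k+4$. For every $m$, every unbiased estimator has infinite variance at some $\theta\in\mathcal C$.*

*Proof:* Let $J=\{k,\dots,k+4\}$. Let $q$ be the uniform mixture of the likelihoods of the twenty signals $\theta^0+nae_l$, with $n\in\{\pm1,\pm2\}$ and $l\in J$. Suppose that $f$ has finite variance at each of them.

Given $j$ and $x\in[-2a,2a]$, form $\xi$ from $\theta^0$ by placing the random rounding of $x$ at position $j$. If the outcome is zero, place $\pm a$ instead at one of the other four positions of $J$, with uniform sign and position. Then $\xi$ is one of the twenty signals and has mean $\theta^j(x)$. Its covariance is diagonal, with entries at most $a^2/4$. By (4),
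$$20q\ge\exp\left(\mathbb E_\xi\log L_\xi\right)\ge L_{\theta^j(x)}\exp\left(-\tfrac\beta2\|\Phi_J\|_F^2\right).$$

Lemma 1 therefore applies with $\nu=\beta$ and $G$ the whole space. Unbiasedness gives $g_j=0$ on $(a,2a)$, and hence on $D$. This contradicts (2). ∎

### B. Necessary Conditions

For $\beta>1$ the preceding mixture no longer suffices. When $m$ is small, however, the unused columns of $\Phi$ can explain much of any residual. The next lemma shows that this fails only with extremely small probability.

**Lemma 2.** *Fix $a>0$, $\alpha<1/2$ and $u,\lambda,\eta\in(0,1)$. Let $k\to\infty$, $k\le p^\alpha$, $\ell\sim uk$, and*
$$m\sim(1-\eta)\,\frac{2uk\log(p/k^2)}{\log(1/\lambda)} .$$
*There are $c,C>0$ such that the following holds for large $p$ and each fixed $v\in\mathbb R^m$. With probability at least $1-\exp(-kmp^c)$, some $\zeta\in a\mathbb Z^p$ with exactly $\ell$ nonzero entries, all at positions beyond $k+1$, satisfies*
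$$\|v-\Phi\zeta\|^2+\frac{2\log3}{a}\|\zeta\|_1\le\lambda\|v\|^2+Ckm .\tag{5}$$

*Proof:* See Appendix B.

For $\beta>1$, define
$$A(\beta)=\max_{1/5\le u<1}\ \frac{2u}{\log\bigl(4\beta u/(1-u)\bigr)} .$$
The denominator is at least $\log\beta$. Taking $u=1/5$, and then $u$ close to 1, shows that
$$\tfrac25\le A(\beta)\log\beta\le2,\qquad\lim_{\beta\to\infty}A(\beta)\log\beta=2.\tag{6}$$

**Theorem 2.** *Fix $\beta>1$, $\alpha<1/2$ and $\eta\in(0,1)$. Let $k\to\infty$ with $k\le p^\alpha$. There is $c>0$ such that, for large $p$,*
$$m\le(1-\eta)A(\beta)\,k\log\frac p{k^2}\quad\Longrightarrow\quad V(m)\ge\exp(p^c).$$

*Proof:* Let $u$ attain the maximum defining $A(\beta)$, and put $\Gamma=a^2u/(1-u)$. Since $u\ge1/5$, we have $\Gamma\ge\beta$. By monotonicity, we may take the largest admissible $m$. Fix $\lambda<1/\Gamma$ so close to $1/\Gamma$ that this $m$ satisfies the hypothesis of Lemma 2, with a smaller $\eta$.

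*A random vector with mean $\theta^j(x)$.* Let $\ell_0=\lfloor uk\rfloor$. Delete $\ell_0$ of the $k-1$ nonzero entries of $\theta^0$, uniformly at random, and multiply the others by $(k-1)/(k-1-\ell_0)$. Independently, place the random rounding of $x\in[-2a,2a]$ at position $j$. The resulting vector $\xi$ has mean $\theta^j(x)$. Its first $k-1$ coordinates have covariance
$$\frac{k-1}{k-2}\cdot\frac{a^2\ell_0}{k-1-\ell_0}\left(I-\frac{\mathbf 1\mathbf 1^T}{k-1}\right).$$
Hence $\operatorname{cov}\xi\preceq(\Gamma+o(1))I$, uniformly in $x$ and $j$.

Let $\Xi$ be the set of all possible values of $\xi$ as $x$ and $j$ vary. Then $|\Xi|\le9\cdot2^k$. Each $\xi\in\Xi$ becomes a member of $\mathcal C$ when we add $\ell(\xi)\in\{\ell_0,\ell_0+1\}$ further entries from $a\mathbb Z\setminus\{0\}$.

*The event $G$.* Let $G$ be the event that, for every $\xi\in\Xi$, a vector $\zeta$ as in Lemma 2 exists for $v=y-\Phi\xi$ and $\ell=\ell(\xi)$. Under any real $\theta^j(x)$, these vectors $v$ are independent of the columns beyond $k+1$. Therefore
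$$\Pr\nolimits_{\theta^j(x)}(G^c)\le\delta:=|\Xi|\exp(-kmp^c).$$

*The mixture.* Draw $\xi$ uniformly from $\Xi$. Choose $\ell(\xi)$ positions beyond $k+1$ uniformly. Fill them independently, using the value $an$ with probability $3^{-|n|}$ for $n\in\mathbb Z\setminus\{0\}$. This produces $\xi+\zeta\in\mathcal C$ with probability at least $|\Xi|^{-1}p^{-k}3^{-\|\zeta\|_1/a}$. Let $q$ be the corresponding mixture of likelihoods.

On $G$, inequality (5) and the bound $k\log p=O(m)$ give
$$q\ge(2\pi)^{-m/2}\exp\left(-\tfrac\lambda2\|y-\Phi\xi\|^2-Ckm\right)\qquad\text{for every }\xi\in\Xi .$$
Take logarithms, average over the random vector with mean $\theta^j(x)$, and use (4) together with $\lambda<1$. For large $p$, this proves (3) with $J=\{1,\dots,k+1\}$, $K=e^{Ckm}$ and any fixed $\nu\in(\lambda\Gamma,1)$.

*Continuation to $z=0$.* Suppose that the estimator has worst-case variance $W<\infty$. Then $\int(f-j)^2q\le W+p^2$. By Lemma 1,
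$$|g_j|\le B\ \text{ on }D,\qquad B^2=(W+p^2)e^{Ckm}.$$
For $x\in[a,3a/2]$, unbiasedness gives
$$|g_j(x)|=\left|\int_{G^c}(f-j)L_{\theta^j(x)}\right|\le\sqrt{W\delta}\le B\sqrt\delta .$$
The two-constants theorem [19] now yields $|g_j(0)|\le B\delta^{\omega/2}$. Here $\omega>0$ is the harmonic measure of $[a,3a/2]$ in $D\setminus[a,3a/2]$, seen from $0$. It depends only on $a$ and $\nu$.

By (2), we have $1/2\le2B\delta^{\omega/2}$ for large $p$. Thus
$$\log(W+p^2)\ge\omega kmp^c-Ckm,$$
which proves the theorem. ∎

## V. Achievability

Throughout this section $\beta>1$. A column of norm $r$ reveals whether its coefficient is zero, with error probability about $e^{-\beta r^2/2}$. Such a column occurs with probability about $e^{-r^2/2}$. This suggests using rare large columns to cancel the bias left by ordinary ones. We now carry this out.

### A. Estimator Performance

Fix $\mu\in(1/\beta,1)$. Choose $0<\Delta<a/2$ and $\tau>1$ with $\mu\Delta^2>\tau^2$. Let $H:\mathbb R\to[0,1]$ be smooth, with
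$$H(x)=0\ \text{ for }|x|\le\Delta,\qquad H(x)=1\ \text{ for }|x|\ge a-\Delta .$$

Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^m$, and let $\rho$ be its density. Let $F$ be the distribution function of $R$ conditioned on $R\ge\sqrt{m/2}$. Put $\Lambda(r)=\int_0^rF(b)\,db/b$, and define
$$\Psi(r,t)=F(r)H(t/r)-\frac{\tau^2\Lambda(r)}{r^2}H''(t/r),\qquad\psi(r,t)=\frac{\partial_r\Psi(r,t)}{\rho(r)} .$$

**Lemma 3.** *There are $c_0,m_0>0$ such that the following holds for $m\ge m_0$. Let $v\in\mathbb R$, and let $x=0$ or $|x|\ge a$. Put $Y=\psi(R,Rx+v+\tau Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $R$.*

1. *If $x=0$, then $\mathbb EY=0$ for every $v$.*
2. *If $|x|\ge a$ and $v=0$, then $\mathbb EY=1$.*
3. *In all cases, $\displaystyle\mathbb E\bigl(Y-\mathbb I\{x\ne0\}\bigr)^2\le\exp\left(-c_0m+\frac{\mu v^2}{2(1-\mu)\tau^2}\right)$.*

*Proof:* See Appendix C.

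The variable $v$ will represent interference from columns outside a candidate support. For the true support there is no interference. A wrong support contains a zero coefficient, and the first property then holds whatever the interference is.

Fix a candidate support $S$ of size $k<m$. For $i\in S$ let $R_i=\|\Phi_i\|$, and let $U$ have columns $\Phi_i/R_i$. Let $P$ be the orthogonal projector onto their span, and put $P^\perp=I-P$. Set $\vartheta_d=c_0d/(2+c_0d)$.

Let $\mathcal G_S$ be the event that $U^TU\succeq\tau^{-2}I$ and that
$$\frac\mu{1-\mu}\|Pw\|^2\le\vartheta_d\|P^\perp w\|^2\tag{7}$$
for every $1\le d\le k$ and every $w$ in the span of any $d$ columns outside $S$. This event is independent of the norms $R_i$, $i\in S$. Its probability, denoted $1-\delta_0$, does not depend on $S$.

On $\mathcal G_S$, draw auxiliary noise $\epsilon'\sim\mathcal N(0,\tau^2I-(U^TU)^{-1})$ and put $t=U^\dagger y+\epsilon'$, where $U^\dagger=(U^TU)^{-1}U^T$. Define
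$$T_S=\frac{\mathbb I(\mathcal G_S)}{1-\delta_0}\cdot\frac{\mathbb I\{\|P^\perp y\|^2\le2m\}}{\Pr(\chi^2_{m-k}\le2m)}\cdot\prod_{i\in S}\psi(R_i,t_i),\qquad\hat{\mathbf s}=\sum_{|S|=k}\mathbf s_S\,T_S,\tag{8}$$
where $\mathbf s_S$ lists $S$ in increasing order.

**Theorem 3.** *There are $c,C>0$ such that, if $m>k$, $m\ge C\log p$ and $\delta_0\le1/2$, then the estimator (8) is unbiased and*
$$\sup_{\theta\in\mathcal C}\operatorname{tr}\operatorname{cov}_\theta(\hat{\mathbf s})\le Ckp^2\left(\delta_0+e^{-cm}\right).$$

*Proof:* We use the elementary inequality
$$(b-b')_+^2\ge\gamma b^2-\frac\gamma{1-\gamma}\,b'^2\qquad(b,b'\ge0,\ 0<\gamma<1).\tag{9}$$
It follows by applying Cauchy–Schwarz to $b\le(b-b')_++b'$.

Fix $\theta\in\mathcal C$ and $S$. Let $d$ be the number of nonzero entries of $\theta$ outside $S$. This is also the number of its zero entries inside $S$. Put $w=\Phi_{S^c}\theta_{S^c}$ and $v=U^\dagger w$.

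Condition on $U$ and $\Phi_{S^c}$, and assume that $\mathcal G_S$ holds. Then
$$t_i=R_i\theta_i+v_i+\tau Z_i,\qquad P^\perp y=P^\perp w+P^\perp\epsilon,\qquad\|v\|\le\tau\|Pw\| .$$
The $Z_i$ are standard Gaussian, and the variables $R_i$, $Z_i$ ($i\in S$) and $P^\perp y$ are mutually independent. Hence the factors of $T_S$ are conditionally independent.

*The case $d=0$.* Here $w=0$ and $v=0$. Lemma 3 gives $\mathbb ET_S=1$ and
$$\operatorname{var}T_S\le\frac{(1+e^{-c_0m})^k}{(1-\delta_0)\Pr(\chi^2_{m-k}\le2m)}-1\le C(\delta_0+e^{-cm}).$$

*The case $d\ge1$.* Write $b=\|P^\perp w\|$. By Lemma 3 and (7), the conditional second moment of $\prod_i\psi(R_i,t_i)$ is at most
$$(1+e^{-c_0m/2})^{2k}\exp\left(-c_0md+\frac{\mu\|Pw\|^2}{2(1-\mu)}\right)\le2\exp\left(-c_0md+\tfrac12\vartheta_db^2\right).$$
Projecting $P^\perp y$ on the direction of $P^\perp w$ and using (9) gives the conditional bound
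$$\Pr(\|P^\perp y\|^2\le2m)\le\exp\left(-\tfrac12(b-\sqrt{2m})_+^2\right)\le\exp\left(-\tfrac12\vartheta_db^2+\tfrac12c_0md\right).$$
The terms in $b$ cancel, so $\mathbb ET_S^2\le Ce^{-c_0md/2}$ uniformly in $\theta$. At least one factor has conditional mean zero, so $\mathbb ET_S=0$.

The two cases prove unbiasedness. At most $(kp)^d$ candidates have a given value of $d$, and $\|\mathbf s_S\|\le p\sqrt k$. Minkowski's inequality therefore gives
$$\sqrt{\operatorname{tr}\operatorname{cov}_\theta(\hat{\mathbf s})}\le Cp\sqrt k\left(\sqrt{\delta_0+e^{-cm}}+\sum_{d\ge1}(kp)^de^{-c_0md/4}\right).$$
The sum is at most $2e^{-c_0m/8}$ when $m/\log p$ is large enough. ∎

### B. Sufficient Conditions

It remains to bound $\delta_0$.

**Theorem 4.** *Fix $\beta>1$.*

*(a) There are $c,C>0$, depending only on $\beta$, such that $V(m)\le e^{-cm}$ whenever $1\le k<p$ and $m\ge Ck\log(ep/k)$.*

*(b) Fix $\eta>0$, and let $k\to\infty$ and $p/k\to\infty$. There is $c>0$ such that, for large $p$,*
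$$m\ge\frac{2+\eta}{\log\beta}\,k\log\frac pk\quad\Longrightarrow\quad V(m)\le e^{-cm}.$$

*Proof:* The ratios $k/m$ and $(\log p)/m$ can be made arbitrarily small in (a) by the choice of $C$, and they tend to zero in (b). By Theorem 3, it suffices to prove $\delta_0\le e^{-cm}$.

Each of the bounds $\sigma_{\min}(\Phi_S)\ge\sqrt m-\sqrt k-b$ and $R_i\le\sqrt m+b$ fails with probability at most $e^{-b^2/2}$ [20]. Also $\sigma_{\min}(U)\ge\sigma_{\min}(\Phi_S)/\max_iR_i$. Taking $b$ to be a small multiple of $\sqrt m$ shows that $U^TU\succeq\tau^{-2}I$ fails with probability at most $e^{-cm}$.

For a unit vector $w$, condition (7) reads
$$\|P^\perp w\|^2\ge x_d:=\frac\mu{\mu+(1-\mu)\vartheta_d}.$$
The sequence $x_d$ decreases from $x_1<1$ to $\mu$. If $w$ is uniform on the sphere, then [21, Lemma 2.2] gives
$$\Pr(\|P^\perp w\|^2\le x)\le e^{mh(k/m)/2}\,x^{(m-k)/2}\qquad(x>0),$$
where $h$ is the binary entropy function. For $x\ge1-k/m$ this bound is trivial.

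The span of $d$ given columns outside $S$ is a uniformly rotated subspace, independent of $P$. Its unit sphere has an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points, each uniformly distributed. Hence (7) fails with probability at most
$$(3/\varepsilon)^k\,e^{mh(k/m)/2}\sum_{d=1}^k\binom pd\left(\sqrt{x_d}+\varepsilon\right)^{m-k}.\tag{10}$$

For (a), choose $\varepsilon$ with $\sqrt{x_1}+\varepsilon<1$, and use $\sum_{d\le k}\binom pd\le(ep/k)^k$. Then (10) is at most $e^{-cm}$ when $C$ is large.

For (b), choose $\mu$ close to $1/\beta$, then $d_0$ large, and then $\varepsilon$ small, so that
$$\sqrt{x_1}+\varepsilon<1,\qquad\sqrt{x_{d_0}}+\varepsilon<\beta^{-1/(2+\eta)} .$$
The prefactor in (10) is $e^{o(m)}$. The terms with $d\le d_0$ are exponentially small, because $\binom pd\le p^{d_0}=e^{o(m)}$. The remaining terms have an exponentially small sum, because $(ep/k)^k\le\beta^{m/(2+\eta)}e^{o(m)}$. ∎

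Theorems 2 and 4 combine as follows.

**Corollary 1.** *Fix $\beta>1$, let $k\to\infty$, and let $m^*$ be the least $m$ with $V(m)\le1$. If $k\le p^\alpha$ for a fixed $\alpha<1/2$, then $m^*=\Theta(k\log(p/k))$. If $k=p^{o(1)}$, then*
$$A(\beta)\le\liminf\frac{m^*}{k\log p}\le\limsup\frac{m^*}{k\log p}\le\frac2{\log\beta}.$$

By (6), the ratio of the two constants is at most 5 and tends to 1 as $\beta\to\infty$. Table I collects the results.

| Regime | Necessary | Sufficient |
|---|---|---|
| $\beta<1$, $p\ge k+4$ | no $m$ suffices | none |
| $\beta>1$, $k\to\infty$, $k\le p^\alpha$, $\alpha<\frac12$ | $(A(\beta)-o(1))\,k\log\frac p{k^2}$ | $\frac{2+o(1)}{\log\beta}\,k\log\frac pk$ |
| $\beta>1$, $k\to\infty$, $k=p^{o(1)}$ | $(A(\beta)-o(1))\,k\log p$ | $\frac{2+o(1)}{\log\beta}\,k\log p$ |

*Table I. Gaussian measurements needed for reliable, exactly unbiased recovery at fixed $\beta$.*

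*Remark:* The lower bounds are a cost of exact unbiasedness, and they do not come from the squared-error loss. By [6, Lemma 6], the MLE selects a given support with $d$ wrong positions with probability at most
$$e^{d/2}\bigl(1+(3-2\sqrt2)\,da^2\bigr)^{-(m-k)/2}.$$
Let $k\to\infty$, $p/k\to\infty$ and $m\ge\varepsilon k\log(p/k)$, for any fixed $\varepsilon>0$ and $a>0$. Splitting the union bound at a large constant $d_0$, as above, gives an error probability of at most $e^{-cm}$. The mean squared error of the MLE is then at most $kp^2e^{-cm}$, which tends to zero.

## VI. Conclusions

We studied support estimators that are exactly unbiased over the Gaussian ensemble. For $p\ge k+4$, finite variance is impossible when $\theta_{\min}<2\sigma$, and it is attained with enough measurements when $\theta_{\min}>2\sigma$. In the second case, for fixed $\theta_{\min}/\sigma$ and growing $k\le p^\alpha$ with $\alpha<1/2$, the order $k\log(p/k)$ in [1] cannot be improved.

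Three questions remain open: the boundary case $\beta=1$, the exact constant at fixed $\beta$, and the order for $\sqrt p\le k=o(p)$. The estimator (8) is real-valued and sums over all supports, so we make no claim of computational efficiency.

## Appendix

### A. Proof of Lemma 1

For $z=x+\mathrm ib\in D$, we have $|L_{\theta^j(z)}|=L_{\theta^j(x)}\exp(b^2\|\Phi_j\|^2/2)$. By (3), and after integrating over $y$,
$$\int_G\frac{|L_{\theta^j(z)}|^2}q\le K\,\mathbb E\exp\left(\left(\tfrac\nu2+b^2\right)\|\Phi_J\|_F^2\right)=K(1-\nu-2b^2)^{-m|J|/2}.$$
Since $2b^2<(1-\nu)/2$, inequality (1) applied to $f-j$ gives the stated bound. It also bounds $\int_G|(f-j)L_{\theta^j(z)}|$ on $D$, so $g_j$ is holomorphic there. ∎

### B. Proof of Lemma 2

Write $N=p/k^2\ge p^{1-2\alpha}$. Choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)(1+3\varepsilon)(1-\eta)<1-\eta/2$, and put
$$\kappa=\frac{(1+3\varepsilon)\log(1/\lambda)}\ell .$$
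Then $\kappa\to0$ and $\kappa m/2\sim(1+3\varepsilon)(1-\eta)\log N$. From the columns beyond $k+1$, form $\ell$ disjoint groups of size $n=\lfloor p/(2k)\rfloor\ge kN/3$.

*The procedure.* Start from the residual $r=v$ and process the groups in turn. Call a column $\phi$ *regular* if $m/2\le\|\phi\|^2\le2m$. Call it *good* if, in addition, $\langle\phi,r\rangle^2\ge\kappa\|\phi\|^2\|r\|^2$.

From each group, select a good column if there is one, and otherwise a regular column. A group with neither is skipped. Subtract $b\phi$ from $r$, where $b$ is a nonzero multiple of $a$ closest to $\langle\phi,r\rangle/\|\phi\|^2$. The rounding error is at most $a$, so the new residual has squared norm at most
$$\bigl(1-\kappa\,\mathbb I\{\phi\text{ is good}\}\bigr)\|r\|^2+2a^2m .\tag{11}$$
Let $\zeta$ collect the selected coefficients.

*The failure probability.* The current group is independent of $r$. Let $Z$ be the component of a column along $r$, or along any fixed direction if $r=0$, and let $\phi'$ be its orthogonal part. The column is good if
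$$(1+\varepsilon)\kappa m\le Z^2\le\varepsilon m/2,\qquad m/2\le\|\phi'\|^2\le(1+\varepsilon/2)m .$$
This event has probability $\exp(-(1+\varepsilon+o(1))\kappa m/2)$, which is at least $N^{-1+\eta/2}$ for large $p$. Given the past, a group therefore contains no good column with probability at most $\exp(-kN^{\eta/2}/3)$.

The probability that at least $\varepsilon\ell$ groups lack a good column, or that some group lacks a regular column, is thus at most
$$2^\ell\exp\left(-\varepsilon\ell kN^{\eta/2}/3\right)+\ell\exp(-cmn).$$
Since $m=O(k\log p)$, this is at most $\exp(-kmp^{c'})$ for some $c'>0$.

*The estimate.* Outside this event, $\zeta$ has exactly $\ell$ nonzero entries, and (11) gives
$$\|v-\Phi\zeta\|^2\le\lambda'\|v\|^2+2a^2km,\qquad\lambda'=\lambda^{(1+3\varepsilon)(1-\varepsilon)}<\lambda .$$
Every intermediate residual has squared norm at most $\|v\|^2+2a^2km$. Each coefficient is therefore at most $\sqrt{2/m}\,\|v\|+3a\sqrt k$ in modulus. As $m\ge k$ for large $p$, the arithmetic–geometric mean inequality gives
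$$\frac{2\log3}a\|\zeta\|_1\le(\lambda-\lambda')\|v\|^2+Ckm .$$
Adding the last two displays proves (5). ∎

### C. Proof of Lemma 3

We prove the third statement first, since it supplies the integrability needed for the other two.

*Statement 3.* Let $r_0=\sqrt{m/2}\ge1$ and $w(r)=\mathbb I\{r\ge r_0\}/\Pr(R\ge r_0)$. Since $\Pr(R<r_0)\le e^{-m/16}$, for large $m$ we have $w\le2$ and $\mathbb E(w(R)-1)^2\le2e^{-m/16}$.

Differentiating $\Psi$ gives
$$\psi(r,t)=w(r)H(t/r)+\frac{E(r,t)}{\rho(r)},$$
where $E$ collects the terms containing $H'$, $H''$ or $H'''$. It vanishes unless $r\ge r_0$ and $\Delta<|t/r|<a-\Delta$. On that region $F\le1$, $\Lambda(r)\le\log r$ and $\Lambda'(r)\le1/r$, so $|E|\le C$ uniformly in $m$.

Write $\iota=\mathbb I\{x\ne0\}$. If $R<r_0$ or $|v+\tau Z|\le\Delta R$, then $Y=\iota w(R)$. Otherwise $|Y-\iota w(R)|\le C/\rho(R)$, because $\rho\le1$. For large $m$ and $r\ge r_0$, Stirling's formula gives
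$$1/\rho(r)=2^{m/2-1}\,\Gamma(m/2)\,r^{1-m}e^{r^2/2}\le e^{r^2/2},$$
where $\Gamma(\cdot)$ is the gamma function. The Gaussian tail bound and (9) with $\gamma=\mu$ now give
$$\begin{aligned}\mathbb E(Y-\iota w(R))^2&\le C\int_{r_0}^\infty\exp\left(\frac{r^2}2-\frac{(\Delta r-|v|)_+^2}{2\tau^2}\right)dr\\&\le C\exp\left(\frac{\mu v^2}{2(1-\mu)\tau^2}\right)\int_{r_0}^\infty\exp\left(-\Bigl(\frac{\mu\Delta^2}{\tau^2}-1\Bigr)\frac{r^2}2\right)dr .\end{aligned}$$
The last integral is at most $Ce^{-cm}$, because $\mu\Delta^2>\tau^2$. Together with the bound on $w(R)-1$, this proves the statement.

*Statement 1.* If $x=0$, then $t=v+\tau Z$ is independent of $R$. For fixed $t$, the function $\Psi(r,t)$ is continuous and piecewise smooth in $r$. It vanishes for $r\le r_0$ and for $r\ge|t|/\Delta$. Hence
$$\mathbb E[Y\mid t]=\int_0^\infty\partial_r\Psi(r,t)\,dr=0 .$$

*Statement 2.* Let $v=0$ and $X_r=x+\tau Z/r$. Gaussian integration by parts gives
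$$\frac d{dr}\mathbb EH'(X_r)=-\frac{\tau^2}{r^3}\,\mathbb EH'''(X_r).$$
Since $\Lambda'(r)=F(r)/r$, it follows that
$$\mathbb E\,(\partial_t\Psi)(r,rX_r)=\frac{F(r)}r\,\mathbb EH'(X_r)-\frac{\tau^2\Lambda(r)}{r^3}\,\mathbb EH'''(X_r)=\frac d{dr}\bigl[\Lambda(r)\,\mathbb EH'(X_r)\bigr].$$
As $rX_r=rx+\tau Z$, the chain rule yields
$$\mathbb E\,(\partial_r\Psi)(r,rX_r)=\frac d{dr}\Bigl[\mathbb E\Psi(r,rX_r)-x\Lambda(r)\,\mathbb EH'(X_r)\Bigr].$$
The integral of the left side over $r\ge r_0$ is $\mathbb EY$. The bracket vanishes at $r_0$. It tends to 1 as $r\to\infty$, because $H=1$ on $[x-\Delta,x+\Delta]$ and $\Lambda(r)\le\log r$. Thus $\mathbb EY=1$. ∎
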